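\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Attainable lengths of confidence intervals\\ for the mean of an ergodic sequence}

\bigskip

Abstract
\end{center}

We ask how short a pointwise asymptotically valid confidence interval for the mean can be, if the data are only known to be stationary and ergodic with spectral density in a given family. The densities are assumed bounded away from zero and regularly varying at the origin. For a target length $w_n$ such that $\mathrm{var}(\bar Y_n)/w_n^2$ has a limit throughout the family, we show that this limit must be locally bounded in a weighted $L_1$ norm. The condition is also sufficient for two classes of families, which include ARMA models of bounded order and all models that restrict the density only near the origin. In scale invariant models of the second kind, the attainable lengths tending to zero are exactly those allowed by the bandwidth condition of Longla and Peligrad. We also show that no interval of length $O_P(n^{-1/2})$ has a positive asymptotic level over all ergodic zero-one sequences with finitely many nonzero autocovariances.

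\section{Introduction and results}

Consider a stationary ergodic sequence $(Y_i)_{i\in Z}$ with finite positive variance and unknown mean $\mu$, and let $\bar Y_n$ be the average of its first $n$ terms. Longla and Peligrad (2018) obtained normal confidence intervals for $\mu$ by smoothing the data with an independent sample. When the kernel and the auxiliary sample are uniform, their Theorem 1 takes the following form. Let $\xi_{n,i}$ be independent Bernoulli variables with mean $h_n$, independent of the data. If
\begin{equation}
h_n\to0,\qquad nh_n\to\infty,\qquad nh_n\mathrm{var}(\bar Y_n)\to0, \label{band}
\end{equation}
then, with $z_{\alpha/2}$ the usual normal quantile, the interval
\begin{equation}
\frac1{nh_n}\sum_{i=1}^n\xi_{n,i}Y_i\ \pm\ z_{\alpha/2}\Big(\frac1{n^2h_n}\sum_{i=1}^nY_i^2\Big)^{1/2} \label{LP}
\end{equation}
covers $\mu$ with probability tending to $1-\alpha$. Conditions like (\ref{band}) also appear in the randomized limit theorems of Davydov and Tempelman (2022).

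Apart from ergodicity, this result uses only the covariances. Its drawback is that (\ref{band}) makes the interval of larger order than the standard deviation of $\bar Y_n$. Intervals without this loss are available under other assumptions: strong mixing and a limit law (Politis and Romano, 1994), the invariance principle (Shao, 2010), a reversible Markov structure with finite asymptotic variance (Atchad\'e, 2016), or Gaussian subordination with a functional limit theorem (Bai, Taqqu and Zhang, 2016). Rosenthal (2017) uses Chebyshev's inequality and assumes a consistent estimator of the asymptotic variance. In this paper we study which information on the covariances alone allows intervals of a prescribed length, by any method.

Spectral densities are even nonnegative integrable functions on the circle $[-\pi,\pi]$. The symbol $\int$ and the norm $\Vert\cdot\Vert_1$ refer to $d\lambda/2\pi$. The covariances and the variance of $\bar Y_n$ that correspond to $f$ are
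\[
\gamma_f(k)=\int\cos(k\lambda)f(\lambda),\qquad v_n(f)=\int\frac{\sin^2(n\lambda/2)}{n^2\sin^2(\lambda/2)}f(\lambda).
\]
We call $f$ \emph{admissible} if it is bounded away from zero and regularly varying at the origin. The index then lies in $[-1,0]$. This covers all continuous positive densities and the usual long memory ones. A \emph{model} is any nonempty set $\F$ of admissible densities. We denote by $\mathcal P(f)$ the class of all stationary ergodic sequences, with any mean, whose spectral density is $f$.

A \emph{procedure} is a sequence of sets $I_n\subset R$, depending in a jointly measurable way on $Y_1,\dots,Y_n$ and on an independent randomization. The Lebesgue measure of $I_n$ is $|I_n|$. The procedure has \emph{level $\beta$ on $\F$} if
\[
\liminf_{n\to\infty}P(\mu\in I_n)\ge\beta\quad\text{for every sequence in }\bigcup_{g\in\F}\mathcal P(g).
\]
It has \emph{length $w_n$ at $f$} if $|I_n|=O_P(w_n)$, that is,
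\[
\lim_{A\to\infty}\limsup_{n\to\infty}P(|I_n|>Aw_n)=0\quad\text{for every sequence in }\mathcal P(f).
\]
Neither limit is required to be uniform.

Two kinds of models will be singled out. We say that $\F$ is \emph{tame} if, for $g_j,f\in\F$, the convergence $\gamma_{g_j}(k)\to\gamma_f(k)$ for all $k$ implies $\Vert g_j-f\Vert_1\to0$. Families of monotone densities and ARMA models of bounded order are tame (see Section \ref{appl}). We say that $\F$ is \emph{local} if it contains every admissible density that coincides near the origin with one of its members. A typical local model is given by $f(\lambda)\sim c|\lambda|^{-2d}$ as $\lambda\to0$.

Our main result is the following criterion.

\begin{theorem}
\label{main} Let $\F$ be a model and let $w_n>0$ be such that
\[
\Lambda(g)=\lim_{n\to\infty}v_n(g)/w_n^2
\]
exists in $[0,\infty]$ for every $g\in\F$. For $f\in\F$ consider the statements:

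(a) Some procedure has a positive level on $\F$ and length $w_n$ at $f$.

(b) For every $0<\alpha<1$ there are intervals with level $1-\alpha$ on $\F$ and length $w_n$ at $f$.

(c) There is a measurable $\psi\ge0$ such that $\int\psi f<\infty$ and
\begin{equation}
\sup\Big\{\Lambda(g):\ g\in\F,\ \int\psi\,|g-f|\le1\Big\}<\infty. \label{crit}
\end{equation}
Then (a) implies (c). If $\F$ is tame or local, the three statements are equivalent. If, in addition, the ratio of any two members of $\F$ is bounded and (c) holds for every $f\in\F$, then the intervals in (b) can be chosen not to depend on $f$.
\end{theorem}

In scale invariant local models the criterion reduces to (\ref{band}). So the loss in (\ref{LP}) is not caused by the smoothing, and no data driven bandwidth can remove it. Here the limits $\Lambda(g)$ need not exist.

\begin{corollary}
\label{cor} Let $\F$ be a local model, closed under multiplication by positive constants, and let $w_n\to0$. A procedure with a positive level on $\F$ and length $w_n$ at every $f\in\F$ exists if and only if $h_n=1/(nw_n^2)$ satisfies (\ref{band}) for every $f\in\F$. In that case (\ref{LP}) is such a procedure.
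\end{corollary}

The sequences used to prove Theorem \ref{main} are only known to have two moments. The next theorem shows that the loss persists for zero-one data, even when all but finitely many covariances are known up to a common factor.

\begin{theorem}
\label{binary} Let $f$ be admissible and continuous on $(0,\pi]$, and assume that $v_n(f)/w_n^2$ does not tend to $0$. Let $\beta>0$. Suppose that $\liminf_nP(\mu\in I_n)\ge\beta$ for every stationary ergodic zero-one sequence such that, for some $c>0$,
\begin{equation}
\mathrm{cov}(Y_0,Y_k)=c\gamma_f(k) \label{tail}
\end{equation}
for all sufficiently large $k$. Then there is a stationary ergodic zero-one sequence, satisfying (\ref{tail}) for some $c>0$ and all $k\ge1$, for which $|I_n|$ is not $O_P(w_n)$.
\end{theorem}

Take $f=1$. A procedure with a positive level over the ergodic zero-one sequences with finitely many nonzero autocovariances then fails to have length $O_P(n^{-1/2})$ on some pairwise independent sequence. By Chebyshev's inequality, neither the asymptotic variance nor the last nonzero lag can be estimated consistently in this class.

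Impossibility results for the mean go back to Bahadur and Savage (1956). For dependent data, the closest ones we know are those of P\"otscher (2002), Preinerstorfer and P\"otscher (2016) and Kojevnikov and Song (2021). They concern guarantees that are uniform over a model, so the unfavorable law may change with $n$. M\"uller (2007) shows the fragility of long run variance estimators under nonstationary contaminations. In our setting the law is stationary and fixed, and a procedure eventually learns each of its covariances. Example 4 shows that discontinuity of the long run variance, which underlies P\"otscher's results, is then not by itself an obstacle. Our use of Baire's theorem is inspired by the topological criterion of Dembo and Peres (1994) for testing with independent data, and by the genericity of ergodic measures (Parthasarathy, 1961).

The negative results rest on two observations. First, a procedure which is valid at $g$ must be wide, for \emph{all} large $n$, on some sequences whose spectrum is only a part of $g$. Second, for different densities $g$ these parts can be chosen to exceed $f$ on essentially disjoint sets of frequencies. A mixture of many such sequences has spectral density almost below $f$, and the procedure is still wide on it.

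Section \ref{nec} contains the necessity part of Theorem \ref{main} and the proof of Corollary \ref{cor}. The intervals are constructed in Section \ref{suff}, and Theorem \ref{binary} is proved in Section \ref{bin}. Section \ref{appl} gives applications, and we end with some remarks.

\section{Proof of the necessity in Theorem \ref{main}\label{nec}}

We prove a slightly stronger statement.

\begin{proposition}
\label{necessity} Let $\F$ be any model, $f\in\F$, $w_n>0$, and let $\N$ be an infinite set of positive integers. Then (a) implies (c) with $\Lambda(g)=\liminf_{n\in\N}v_n(g)/w_n^2$.
\end{proposition}

Fix a procedure of level $\beta>0$ and put $\delta=\beta/12$. Let $\Theta$ be uniform on $[1/3,2/3]$ and independent of everything else. For a centered stationary sequence $X$ with law $Q$ define
\[
C_n(X)=P(\Theta\in I_n(\Theta+X)),\qquad L_n(X,t)=P(|I_n(\Theta+X)|>t).
\]
We also write $C_n(Q)$ and $L_n(Q,t)$, and we denote the spectral density by $f_X$ or $f_Q$. Both probabilities are affine in $Q$. They are $1$-Lipschitz, in total variation, in the law $Q_n$ of $(X_1,\dots,X_n)$.

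We start with a stationary sequence that looks like a change of the mean.

\begin{lemma}
\label{shift} There is $c_\delta>0$, depending only on $\delta$, with the following property. Let $g$ be admissible and $a_n=c_\delta\sqrt{v_n(g)}$. For all large $n$ there is a centered stationary sequence $T^n$, bounded by $a_n$, with a continuous spectral density $t_n$ such that $t_n(0)=0$, $t_n\le g/2$, and $t_n\to0$ uniformly outside each neighborhood of $0$. Moreover, with $\kappa=2\delta c_\delta$, for every $X$ independent of $T^n$,
\begin{equation}
C_n(X+T^n)\le L_n(X,\kappa\sqrt{v_n(g)})+2\delta+3a_n. \label{shiftineq}
\end{equation}
\end{lemma}

\textbf{Proof.} In this proof $C$ denotes absolute constants. By Potter's bounds (Theorem 1.5.6 in Bingham, Goldie and Teugels, 1987), there is $\lambda_0>0$ such that
\begin{equation}
g(x)\le2g(y)\max\{(y/x)^{3/2},(x/y)^{1/2}\},\qquad0<x,y\le\lambda_0. \label{potter}
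\end{equation}
Let $b$ run over the powers of $2$ which are at least $n/\delta$, and let $b_0$ be the first of them. In the bound $v_n(g)\le\int\min\{1,\pi^2(n\lambda)^{-2}\}g$, split the range of $|\lambda|$ at $1/b_0$ and $\lambda_0$. By (\ref{potter}), the first part is at most $C\sum_bg(1/b)/b$ and the second is at most $C\delta^{-2}g(1/b_0)/b_0$. The third is $O(n^{-2})=o(g(1/b_0)/b_0)$. So, for large $n$, we can keep finitely many values of $b$ in such a way that
\[
v_n(g)\le C\delta^{-2}W,\qquad\text{where }W=\sum_bg(1/b)/b.
\]

Select $b$ at random with probabilities $g(1/b)/(bW)$. Divide the integers into blocks of length $2b$, with a uniformly distributed origin. Let $T^n$ equal $\theta_j$ on the first half of the $j$th block and $-\theta_j$ on its second half, where the $\theta_j$ are independent and uniform on $[-a_n,a_n]$. Given $b$, the spectral density is
\[
\frac{2a_n^2\sin^4(b\lambda/2)}{3b\sin^2(\lambda/2)}\le7a_n^2\,b\min\{(b\lambda)^2,(b\lambda)^{-2}\}.
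\]
Hence $t_n$ is continuous, $t_n(0)=0$ and $t_n(\lambda)\le7a_n^2/(n\lambda^2)$. For $0<\lambda\le\lambda_0$, (\ref{potter}) gives
\[
t_n(\lambda)\le\frac{14a_n^2}{W}\,g(\lambda)\sum_b\min\{(b\lambda)^{3/2},(b\lambda)^{-1/2}\}\le Cc_\delta^2\delta^{-2}g(\lambda).
\]
Take $c_\delta$ so that the last constant is $1/2$. Since $a_n\to0$ and $\inf g>0$, we have $t_n\le g/2$ everywhere for large $n$.

The law of $(T_1^n,\dots,T_n^n)$ is within $\delta$ of that of $(\theta,\dots,\theta)$, where $\theta$ is uniform on $[-a_n,a_n]$. The law of $(\Theta+\theta,\theta)$ is within $3a_n$ of that of $(\Theta,\theta)$. Therefore
\[
C_n(X+T^n)\le P(\Theta-\theta\in I_n(\Theta+X))+\delta+3a_n.
\]
Here $\theta$ is independent of $\Theta$ and of the set. If the set has measure at most $2\delta a_n=\kappa\sqrt{v_n(g)}$, the conditional probability of the event is at most $\delta$. This proves (\ref{shiftineq}). $\square$

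\bigskip

We shall often use the following operation, which we call \emph{resampling at rate $\eps$}. Mark each integer independently with probability $\eps$. At every mark start an independent copy of a given centered stationary sequence $X$, and run it until the next mark. The new sequence is a factor of an i.i.d.\ sequence, so it is stationary and ergodic. The law of its first $n$ terms is within $n\eps$ of the original one. Its covariances are $(1-\eps)^{|k|}\mathrm{cov}(X_0,X_k)$. Its spectral density is thus a Poisson integral of $f_X$. As $\eps\to0$ it converges to $f_X$ in $L_1$, and uniformly if $f_X$ is continuous.

Let $\X$ be the set of laws of centered stationary sequences which have a spectral density and absolutely continuous finite dimensional distributions. We give it the metric $\sum_n2^{-n}\Vert Q_n-Q_n'\Vert_{TV}$, whose balls are convex. Put
\[
\X(g)=\{Q\in\X:f_Q\le g\text{ a.e.}\},\qquad\E(g)=\{Q\in\X:Q\text{ ergodic},\ f_Q=g\text{ a.e.}\}.
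\]

\begin{lemma}
\label{approx} (i) For every $Q\in\X$ and every neighborhood $U$ of $Q$ there is $\tau>0$ such that $U$ meets $\E(g)$ for every spectral density $g$ with $\Vert(f_Q-g)_+\Vert_1\le\tau$.

(ii) For every nonzero spectral density $g$, the space $\X(g)$ is complete and $\E(g)$ is a dense $G_\delta$ subset of it.
\end{lemma}

\textbf{Proof.} (i) We may take $U$ open. Let $X$ have law $Q$, and let $G$ be an independent centered Gaussian sequence with spectral density $f_Q$. Its covariance matrices are nonsingular. Translations and dilations are continuous in $L_1(R^n)$, so we can fix $0<\rho<1$ such that the law of $\sqrt{1-\rho}X+\sqrt\rho G$ is in $U$.

It suffices to show that $U$ meets $\E(g_j)$ for large $j$ whenever $s_j=\min(f_Q,g_j)$ tends to $f_Q$ in $L_1$. Resample $X$ at rate $1/j$, obtaining $X^j$ with spectral density $f_j$. Apply to $X^j$ the linear filter with transfer function $\min(1,s_j/f_j)^{1/2}$. The result $Z^j$ has spectral density $\min(f_j,s_j)$, and
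\[
E(Z_0^j-X_0^j)^2\le\Vert(f_j-s_j)_+\Vert_1\to0.
\]
Let $G^j$ be centered Gaussian with spectral density $s_j$. Let $R^j$ be a two-sided linear process with spectral density
\[
g_j-(1-\rho)\min(f_j,s_j)-\rho s_j\ge0,
\]
whose i.i.d.\ innovations equal $\pm p_j^{-1/2}$ with probability $p_j/2$ each, and $0$ otherwise. In the series defining $R_0^j$, a remote tail has small variance whatever $p_j$ is, and the other terms vanish with high probability when $p_j$ is small. So we can choose $p_j$ such that $R_0^j\to0$ in probability.

Take $Z^j,G^j,R^j$ independent. Then $\sqrt{1-\rho}Z^j+R^j+\sqrt\rho G^j$ is a factor of an i.i.d.\ sequence, and its law is in $\E(g_j)$ for large $j$. On the first $n$ coordinates, the sum of the first two terms converges in distribution to $\sqrt{1-\rho}X$. The density of the third converges uniformly to that of $\sqrt\rho G$. Hence the density of the whole sum converges pointwise to that of $\sqrt{1-\rho}X+\sqrt\rho G$. By Scheff\'e's lemma the law is in $U$ for large $j$.

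(ii) A Cauchy sequence in $\X(g)$ converges to a stationary law with absolutely continuous finite dimensional distributions. The limit is centered, because the second moments are bounded. By Fatou's lemma it satisfies $E(\sum c_kX_k)^2\le\int|\sum c_ke^{ik\lambda}|^2g$ for all finite real sequences $(c_k)$. By the Fej\'er--Riesz theorem, its spectral measure has a density bounded by $g$. So $\X(g)$ is complete.

Part (i) shows that $\E(g)$ is dense. Inside $\X(g)$, the equality $f_Q=g$ is the intersection of the open conditions $EX_0^2>\int g-1/k$. Ergodicity means that $\inf_N\mathrm{var}(N^{-1}\sum_{i=1}^N\phi(X_{i+\cdot}))=0$ for a suitable countable family of bounded functions $\phi$ of finitely many coordinates. This is also a $G_\delta$ condition. $\square$

\bigskip

The next lemma is the first of the two observations in the introduction.

\begin{lemma}
\label{wide} Let $g\in\F$ and let $U\subset\X$ be an open set which meets $\X(g)$. There is $\tau>0$ with the following property. Let $s$ be a spectral density such that $\Vert g-s\Vert_1\le\tau$, $\sup(s/g)<1$, and $s\le g/2$ near $0$. Then $U$ contains a law $Q\in\E(s)$ such that
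\[
\liminf_{n\to\infty}L_n(Q,\kappa\sqrt{v_n(g)})\ge\beta/2.
\]
\end{lemma}

\textbf{Proof.} The sets
\[
\mathcal C_N=\{Q\in\X(g):C_n(Q)\ge3\beta/4\text{ for all }n\ge N\}
\]
are closed. By Fatou's lemma applied to $\Theta$, their union contains $\E(g)$. By Lemma \ref{approx}(ii) and Baire's theorem, there are $N$ and an open set $V\subset U$ such that $\emptyset\ne V\cap\X(g)\subset\mathcal C_N$. Let $\tau$ be given by Lemma \ref{approx}(i) for $V$ and a point of $V\cap\X(g)$. For $s$ as in the statement, there is then a law $Q\in V\cap\E(s)$.

Let $X$ have law $Q$, and let $T^n$ from Lemma \ref{shift} be independent of $X$. For large $n$ we have $s+t_n\le g$. Indeed, near $0$ both terms are at most $g/2$. Elsewhere $t_n\to0$ uniformly, while $\inf(g-s)>0$. Since $T^n$ is bounded by $a_n\to0$ and $Q\in\X$, the law of $X+T^n$ converges to $Q$. It therefore belongs to $\mathcal C_N$ for all large $n$. Thus $C_n(X+T^n)\ge3\beta/4$ for all large $n$, and (\ref{shiftineq}) gives the result. $\square$

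\bigskip

\textbf{Proof of Proposition \ref{necessity}.} Assume that (c) fails. Fix a positive integer $A$ and an open ball $U\subset\X$ centered at a point of $\X(f)$. Call a law $Q$ \emph{wide} if
\[
\liminf_{n\in\N}L_n(Q,Aw_n)\ge\beta/2.
\]
The wide laws in $U$ form a convex set. Let $\B$ be the set of spectral densities $s$ such that $U\cap\X(s)$ contains a wide law. Let $\B^\circ$ be the set of $s$ such that $s1_{H^c}\in\B$ for all symmetric sets $H$ of sufficiently small measure. Both sets are convex, and both contain every spectral density that dominates one of their members. If $s\in\B^\circ$, then also $s1_{H^c}\in\B^\circ$ for all $H$ of sufficiently small measure. We identify even functions with their restrictions to $(0,\pi)$ and define the convex set
\[
\D=\{u\in L_\infty:\ u\ge0,\ (u+\eps)f\in\B^\circ\text{ for all }\eps>0\}.
\]

\emph{Step 1. Elements of $\D$.} By Lemma \ref{approx}(i), there is $\tau_0>0$ such that $U$ meets $\X(g)$ whenever $\Vert g-f\Vert_1\le\tau_0$. Suppose that, in addition, $g\in\F$ and $\Lambda(g)>A^2/\kappa^2$. Then $\kappa\sqrt{v_n(g)}\ge Aw_n$ for all large $n\in\N$. Lemma \ref{wide} applies to
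\[
s=(1-\eps)\min(g,Cf)\,1_{H^c}\,1_{\{|\lambda|>\eps\}}
\]
as soon as $C$ is large and $\eps$ and the measure of $H$ are small. Hence $\min(g,Cf)\in\B^\circ$, and so $\min(g/f,C)\in\D$, for some $C\ge1$.

\emph{Step 2. The set $\D$ is weak$^*$ closed.} By the Krein--\v Smulian theorem (Theorem V.12.1 in Conway, 1990), a convex subset of a dual Banach space is weak$^*$ closed if its intersections with the closed balls about $0$ are weak$^*$ closed. Closed convex subsets of $L_2$ are weakly closed. So it is enough to show that $u\in\D$ whenever $u_j\in\D$, $u_j\le C$ and $u_j\to u$ in $L_2$.

We use a gliding hump argument. Fix $\eps>0$ and an integer $m\ge C/\eps$. The measure of $E_j=\{u_j>u+\eps\}$ tends to $0$. We can therefore choose $j_1<\dots<j_m$ successively so that, with $H_i=\bigcup_{i<l\le m}E_{j_l}$,
\[
s_i=(u_{j_i}+\eps)f\,1_{H_i^c}\in\B^\circ,\qquad1\le i\le m.
\]
The sets $E_{j_i}\setminus H_i$ are disjoint. Consequently
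\[
\frac1m\sum_{i=1}^ms_i\le(u+2\eps+C/m)f\le(u+3\eps)f.
\]
Thus $(u+3\eps)f\in\B^\circ$ for every $\eps>0$, and $u\in\D$.

\emph{Step 3. The constant $1$ belongs to $\D$.} Otherwise, by Step 2 and the Hahn--Banach theorem, there is $\phi\in L_1$ such that $\int\phi(u-1)\ge2$ for all $u\in\D$. Put $\psi=|\phi|/f+1/\tau_0$, so that $\int\psi f<\infty$. Since (c) fails, some $g\in\F$ satisfies $\int\psi|g-f|\le1$ and $\Lambda(g)>A^2/\kappa^2$. By Step 1, $u=\min(g/f,C)\in\D$ for some $C\ge1$. But then
\[
2\le\int\phi(u-1)\le\int|\phi|\,|g-f|/f\le1,
\]
which is impossible.

\emph{Step 4. Conclusion.} By Step 3, for every $0<\eps<1/6$ there is a wide law $Q\in U$ with $f_Q\le(1+\eps)f$. Let $Q'$ be the centered Gaussian law with spectral density $f/2$. The mixture $(1-2\eps)Q+2\eps Q'$ lies in $\X(f)$, within distance $2\eps$ of $U$. It belongs to
\[
O_A=\{Q\in\X(f):\ L_n(Q,Aw_n)>\beta/3\text{ for some }n\in\N,\ n\ge A\}.
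\]
Since $U$ and $\eps$ were arbitrary, the open set $O_A$ is dense in $\X(f)$. By Baire's theorem, some $Q\in\E(f)$ lies in every $O_A$. So there are $n_A\to\infty$ with $L_{n_A}(Q,Aw_{n_A})>\beta/3$. Given $\Theta$, the observed sequence is in $\mathcal P(f)$. If the procedure had length $w_n$ at $f$, these probabilities would tend to $0$ by dominated convergence. Hence (a) fails. $\square$

\bigskip

For an admissible $g$ we have $v_n(g)\ge(\inf g)/n$. Changing $g$ away from the origin changes $v_n(g)$ by $O(n^{-2})$. Therefore
\begin{equation}
v_n(g)/v_n(g')\to1\quad\text{if $g$ and $g'$ are admissible and coincide near }0. \label{germ}
\end{equation}

\textbf{Proof of Corollary \ref{cor}.} Since $w_n\to0$ and $nv_n(f)\ge\inf f$, condition (\ref{band}) is equivalent to $v_n(f)/w_n^2\to0$. When it holds, (\ref{LP}) has level $1-\alpha$, and its length is $O_P(w_n)$ by the ergodic theorem. Suppose instead that $v_n(f)\ge cw_n^2$ for some $f\in\F$, some $c>0$ and all $n$ in an infinite set $\N$. The densities $g=f\,(1+M1_{\{|\lambda|<\eps\}})$ belong to $\F$. By (\ref{germ}), $\liminf_{n\in\N}v_n(g)/w_n^2\ge cM$. For each $M$ and each $\psi$ with $\int\psi f<\infty$, we have $\int\psi|g-f|\to0$ as $\eps\to0$. So (c) fails, and Proposition \ref{necessity} applies. $\square$

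\section{Data driven intervals\label{suff}}

We now complete the proof of Theorem \ref{main}. Clearly (b) implies (a). Assume that $\F$ is tame or local and that (c) holds. Let $M>0$ bound the supremum in (\ref{crit}). This bound remains true if $\psi$ is increased. By the Vitali--Carath\'eodory theorem we may thus take $\psi$ lower semicontinuous, and we set $\psi(0)=0$. Then $\psi=\sum_k\psi_k$, where the $\psi_k$ are continuous, nonnegative and vanish at $0$.

For an integer $r\ge1$ put
\[
\Phi(g)=\Big(1-r\max\Big\{\max_{0\le k\le r}|\gamma_g(k)-\gamma_f(k)|,\ \int\psi g-\int\psi f\Big\}\Big)_+.
\]
We claim that $r$ can be chosen so that
\begin{equation}
\Lambda(g)\le M\quad\text{for all }g\in\F\text{ with }\Phi(g)>0. \label{claim}
\end{equation}
Let $\F$ be tame, and suppose that for every $r$ some $g_r$ violates (\ref{claim}). Then $g_r\to f$ in $L_1$. By dominated convergence,
\[
\int\psi|g_r-f|=\int\psi(g_r-f)+2\int\psi(f-g_r)_+\le\frac1r+o(1),
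\]
which contradicts the choice of $M$. Now let $\F$ be local and $\Phi(g)>0$, so that $\int\psi g<\infty$. The density $g_\eps$ equal to $g$ on $(-\eps,\eps)$ and to $f$ elsewhere belongs to $\F$, and $\int\psi|g_\eps-f|\le1$ for small $\eps$. By (\ref{germ}), $\Lambda(g)=\Lambda(g_\eps)\le M$. This proves (\ref{claim}).

Next we estimate $\int\psi g$ from a sequence in $\mathcal P(g)$. Let $J_n(\lambda)=n^{-1}|\sum_{j=1}^nY_je^{ij\lambda}|^2$. By the ergodic theorem, the Fourier coefficients of $J_n$ converge a.s.\ to $\gamma_g(k)+\mu^2$. So $J_n$ converges weakly to $g$ plus an atom at the origin, and $\int\psi_kJ_n\to\int\psi_kg$ a.s.\ for each $k$. Also $EJ_n=g*K_n+\mu^2K_n$, where $K_n$ is the Fej\'er kernel. Let $k_n\to\infty$ so slowly that
\[
\int\psi_k(f*K_n+K_n)\le\int\psi_kf+2^{-k}\quad\text{for all }k\le k_n,
\]
and define $\hat\Psi_n=\sum_{k\le k_n}\int\psi_kJ_n$. For every $g$ we have $\liminf\hat\Psi_n\ge\int\psi g$ a.s. If $g\le Cf$, the terms of $\hat\Psi_n$ with $k>l$ have total expectation at most
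\[
(C+\mu^2)\sum_{k>l}\Big(\int\psi_kf+2^{-k}\Big),
\]
which tends to $0$ as $l\to\infty$. In this case, therefore, $\hat\Psi_n\to\int\psi g$ in probability.

Let $\hat\Phi_n$ be obtained from $\Phi(g)$ by substituting the sample covariances and $\hat\Psi_n$. Then $\limsup\hat\Phi_n\le\Phi(g)$ a.s.\ for every $g$, and $\hat\Phi_n\to\Phi(g)$ in probability if $g/f$ is bounded. Define
\begin{equation}
I_n=\big[\bar Y_n-w_n\sqrt{M/\alpha},\ \bar Y_n+w_n\sqrt{M/\alpha}\big] \label{int}
\end{equation}
if $\hat\Phi_n>1/2$, and $I_n=R$ otherwise. If $\Phi(g)>0$, the asymptotic coverage is at least $1-\alpha$ by (\ref{claim}) and Chebyshev's inequality. If $\Phi(g)=0$, then eventually $I_n=R$. Since $\Phi(f)=1$, the length at $f$ is $w_n$. This proves (b).

Finally, assume that all ratios of members of $\F$ are bounded and that (c) holds at every point. Dividing by one fixed member, we regard $\F$ as a subset of $L_\infty$. The functions $\Phi$ attached to the points of $\F$ are weak$^*$ continuous, and the sets $\{\Phi>0\}$ cover $\F$. Bounded subsets of $L_\infty$ are weak$^*$ separable and metrizable, so countably many of these sets suffice. Denote the corresponding functions by $\Phi_j$, their bounds in (\ref{claim}) by $M_j$, and their estimators by $\hat\Phi_{j,n}$. These estimators are now consistent on all of $\F$.

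Use (\ref{int}) with $M=M_{\hat\jmath}$, where $\hat\jmath$ is the first maximizer of $2^{-j}\hat\Phi_{j,n}$ over $j\le n$. Let $g\in\F$ and $m=\max_j2^{-j}\Phi_j(g)>0$. Since $0\le\hat\Phi_{j,n}\le1$, with probability tending to $1$ the index $\hat\jmath$ lies in the finite set $\{j:2^{-j}\Phi_j(g)>m/2\}$. On this event $M_{\hat\jmath}$ is bounded and is at least $\Lambda(g)$. So the interval has level $1-\alpha$ and length $w_n$ at every $g\in\F$. $\square$

\section{Proof of Theorem \ref{binary}\label{bin}}

Linear filters need not preserve boundedness, so we replace Lemma \ref{approx} by a direct construction. We set $f(0)=0$, which makes $f$ lower semicontinuous, and we write $v_n=v_n(f)$. The constants $\delta$ and $\kappa$ are those of Section \ref{nec}.

Extend the procedure to real data $(y_i)$ by applying it to $(1_{\{U_i\le y_i\}})$, where the $U_i$ are independent and uniform on $[0,1]$. Define $C_n$ and $L_n$ for this extension. Let $X$ be centered, ergodic and bounded by $1/3$. Given $\Theta$, the zero-one sequence obtained from $\Theta+X$ is ergodic, has mean $\Theta$, and has the covariances of $X$ at all nonzero lags. Hence, for such $X$,
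\begin{equation}
\liminf_nC_n(X)\ge\beta\quad\text{if $f_X-Mf$ is a cosine polynomial for some }M>0. \label{valid}
\end{equation}
Replacing any $X$ by $X+X'$ changes $C_n$ and $L_n$ by at most
\[
d_n(X')=E\min(1,|X_1'|+\dots+|X_n'|).
\]

A \emph{layer} is a bounded centered factor of an i.i.d.\ sequence with a continuous spectral density. Layers that are added together are always taken independent. A \emph{budget} is a strictly positive, lower semicontinuous spectral density; it has a positive minimum. In this section, inequalities between densities are meant at every point, including $0$.

\begin{lemma}
\label{fill} Let $0<\eta<1$ and let $g$ be a budget with $\Vert g\Vert_1\le\delta\eta^2/256$. For $k\ge1$ let $\mathcal G_k$ be a set of pairs, each formed by an integer and a layer. Assume that for every $k$, every $\eps>0$ and every layer $D$ with $f_D<g$ and $\Vert D\Vert_\infty<\eta$, there are $n>1/\eps$ and a layer $T$ such that
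\[
\Vert T\Vert_\infty\le\eps,\qquad f_D+f_T<g,\qquad(n,D+T)\in\mathcal G_k.
\]
Then there are a centered factor $X$ of an i.i.d.\ sequence, with spectral density $g$ and $\Vert X\Vert_\infty\le\eta$, and pairs $(n_k,X^k)\in\mathcal G_k$, such that $n_k\to\infty$ and $d_{n_k}(X-X^k)\le\delta$.
\end{lemma}

\textbf{Proof.} Put $\rho_k=\delta\eta^22^{-3k-5}$, $D_0=0$ and $n_0=1$. Suppose that $D_{k-1}$ is a layer with
\[
f_{D_{k-1}}<g,\qquad\Vert g-f_{D_{k-1}}\Vert_1\le\rho_k,\qquad\Vert D_{k-1}\Vert_\infty\le\eta(1-2^{1-k}).
\]
By assumption there are $n_k>n_{k-1}$ and a layer $T_k$, bounded by $2^{-k-1}\min(\eta,\delta/n_{k-1})$, such that $X^k=D_{k-1}+T_k$ satisfies $(n_k,X^k)\in\mathcal G_k$ and $g'=g-f_{X^k}$ is a budget.

Choose a continuous even $s$ with $0<s<g'$ and $\Vert g'-s\Vert_1<\rho_{k+1}$. Let $p=\delta2^{-k-2}$ and consider the stationary sequence
\[
\xi\sqrt{2\Vert s\Vert_1/p}\,\cos(j\omega+\vartheta),\qquad j\in Z.
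\]
Here $\xi$ is Bernoulli with mean $p$, $\omega$ has density proportional to $s$, $\vartheta$ is uniform on the circle, and the three are independent. This sequence is centered and has spectral density $s$. It is bounded by $\sqrt{2\rho_k/p}=\eta2^{-k-1}$, and it vanishes identically with probability $1-p$. Resampling it at a small rate gives a layer $R_k$ with the same bound and with
\[
f_{R_k}<g',\qquad\Vert g'-f_{R_k}\Vert_1\le\rho_{k+1},\qquad d_{n_k}(R_k)\le\delta2^{-k-1}.
\]
Set $D_k=X^k+R_k$, which completes the induction. The series $X=\sum_k(T_k+R_k)$ converges uniformly, is bounded by $\eta$ and has spectral density $g$. Finally,
\[
d_{n_k}(X-X^k)\le\sum_{j\ge k}d_{n_j}(R_j)+\sum_{j>k}n_k\Vert T_j\Vert_\infty\le\delta.\quad\square
\]

\emph{Step 1.} Let $M>0$ and $0<\eta\le1/6$, and let $B$ be a layer with $\Vert B\Vert_\infty\le1/6$. We claim that there is a layer $D$ such that
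\begin{equation}
\Vert D\Vert_\infty<\eta,\quad f_D<Mf1_{\{|\lambda|<\eta\}}+\eta,\quad\liminf_nL_n(B+D,\kappa\sqrt{Mv_n})\ge\beta/2. \label{stem}
\end{equation}
For $0<\tau<\eta$, take a continuous even function $0\le\chi\le1$, equal to $1$ near $0$ and supported in $(-\tau,\tau)$. By the Weierstrass theorem there is a cosine polynomial $\Pi$ such that the continuous function $u=\Pi-f_B+Mf(1-\chi)$ satisfies $0<u<\tau$. Then $g=Mf\chi+u$ is a budget and $f_B+g=Mf+\Pi$. Take $\tau$ so small that $\Vert g\Vert_1\le\delta\eta^2/256$.

Suppose that the claim is false, and let $D$ be any layer with $f_D<g$ and $\Vert D\Vert_\infty<\eta$. Then $L_n(B+D,\kappa\sqrt{Mv_n})<\beta/2$ for infinitely many $n$. Since $f_D(0)<g(0)=u(0)$, we have $g-f_D>Mf$ near $0$. Hence the sequence $T^n$ given by Lemma \ref{shift} for $Mf$ satisfies $f_D+t_n<g$ for large $n$. Resample $T^n$ at a small rate and use (\ref{shiftineq}). We obtain arbitrarily large $n$ and layers $T$, of arbitrarily small norm, such that
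\[
f_D+f_T<g,\qquad C_n(B+D+T)\le\beta/2+3\delta.
\]
Lemma \ref{fill} now yields $X$, independent of $B$, with spectral density $g$ and with $C_{n_k}(B+X)\le\beta/2+4\delta<\beta$. This contradicts (\ref{valid}), and the claim follows.

\emph{Step 2.} Keep $M$ and $B$ fixed. Apply (\ref{stem}) successively with $\eta_1>\dots>\eta_m$, obtaining layers $D^1,\dots,D^m$. Since $f_{D^i}(0)<\eta_i$, we can choose $\eta_{i+1}$ so small that $f_{D^i}<\eta_i$ for $|\lambda|<\eta_{i+1}$. Then, at each $\lambda$, at most one of the $m$ densities exceeds $\eta_1$. Let $D^*$ be one of these layers, selected uniformly at random. It is centered, stationary and bounded by $\eta_1$, its spectral density is continuous, and
\begin{equation}
f_{D^*}\le Mf/m+\eta_1,\qquad\liminf_nL_n(B+D^*,\kappa\sqrt{Mv_n})\ge\beta/2. \label{mix}
\end{equation}

\emph{Step 3.} Let $\N$ be an infinite set on which $v_n/w_n^2$ is bounded away from $0$. We apply Lemma \ref{fill} with $\eta=1/6$, with $g=c(f+1)$ for a small $c>0$, and with
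\[
\mathcal G_k=\{(n,D):\ n\in\N,\ L_n(D,\kappa\sqrt{kv_n})>\beta/3\}.
\]
To check its assumption, let $B$ be a layer with $f_B<g$ and $\Vert B\Vert_\infty<1/6$. Since $f_B(0)<c$ and $f$ is continuous away from $0$, the ratio $(g-f_B)/(f+1)$ is bounded away from $0$. So, with $M=k$, $m$ large and $\eta_1$ small, (\ref{mix}) gives $f_B+f_{D^*}<g$. Choose a large $n\in\N$, and then resample $D^*$ at a small rate. This gives the required layer $T$.

The resulting $X$ has covariances $c\gamma_f(j)$ for $j\ge1$, and $L_{n_k}(X,\kappa\sqrt{kv_{n_k}})\ge\beta/4$ with $n_k\in\N$ and $n_k\to\infty$. By dominated convergence, there is a value of $\Theta$ for which $|I_n|$ is not $O_P(w_n)$. The corresponding zero-one sequence has all the stated properties. $\square$

\section{Applications to sequences with short and long memory\label{appl}}

We first note that a model is tame if $(0,\pi)$ can be divided, for each of its members, into a bounded number of intervals of monotonicity. Indeed, let the covariances of $g_j$ converge to those of $f$, so that the spectral measures converge weakly. By Helly's theorem, any subsequence has a further one along which the division points converge and $g_j$ converges pointwise in $[0,\infty]$. Monotonicity and the bound on $\int g_j$ make the $g_j$ locally uniformly bounded away from $0$, $\pi$ and the limiting division points. So the pointwise limit equals $f$ a.e., and Scheff\'e's lemma gives convergence in $L_1$.

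\bigskip

\textbf{Example 1. ARMA covariances.} Let $\F_{p,q}$ consist of the ratios $N/D$ of strictly positive cosine polynomials with $\deg D\le p$ and $\deg N\le q$. This model is tame. Take $w_n=n^{-1/2}$, so that $\Lambda(g)=g(0)$. For $p,q\ge1$, \emph{intervals with a positive level on $\F_{p,q}$ and length $n^{-1/2}$ at $f\in\F_{p,q}$ exist if and only if $f\notin\F_{p-1,q-1}$.} In particular, the three-parameter model $\F_{1,1}$ admits no intervals which have this length at all its points.

If $f\in\F_{p-1,q-1}$ and $M>1$, consider
\[
g_\eps(\lambda)=f(\lambda)\,\frac{M\eps+1-\cos\lambda}{\eps+1-\cos\lambda}\in\F_{p,q}.
\]
Then $g_\eps\le Mf$, $g_\eps(0)=Mf(0)$, and $g_\eps\to f$ a.e.\ as $\eps\to0$. By dominated convergence, (c) fails.

Otherwise write $f=N_0/D_0$ in lowest terms, as polynomials in $\cos\lambda$. Then $\deg D_0=p$ or $\deg N_0=q$. Let $g_j=N_j/D_j\to f$ in $L_1$, with $\max D_j=1$. Along a subsequence, $D_j\to D\ne0$ and $N_j\to N=fD$, both uniformly. We have $(N,D)=(SN_0,SD_0)$ for a polynomial $S$, and the degrees force $S$ to be constant. Hence $g_j(0)\to f(0)$ along this subsequence. It follows that (c) holds with a constant $\psi$.

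\bigskip

\textbf{Example 2. Prescribed decay of the covariances.} Following the first example of Longla and Peligrad (2018), consider all stationary ergodic sequences with $\mathrm{cov}(Y_0,Y_k)\sim ck^{-a}$, where $0<a<1$ is known and $c>0$ is not. The covariance $(1+|k|)^{-a}$ is completely monotone, so its spectral density is a mixture of Poisson kernels. This density is continuous on $(0,\pi]$ and admissible (see Chapter V of Zygmund, 1959), and $v_n$ is of order $n^{-a}$. By Theorem \ref{binary} and (\ref{LP}), a length $w_n\to0$ is attainable with a positive level on this class if and only if $n^aw_n^2\to\infty$. The answer is the same if the data are known to take only the values $0$ and $1$.

\bigskip

\textbf{Example 3. Adaptation to short memory.} Let $g(\lambda)=|1-e^{i\lambda}|^{-2d}$ be the ARFIMA$(0,d,0)$ density, $0<d<1/2$, and let a procedure have a positive level on $\{g\}$. There are positive cosine polynomials $s$, arbitrarily close to $g$ in $L_1$, with $\sup(s/g)<1$. They satisfy $s\le g/2$ near $0$, so Lemma \ref{wide} applies with $U=\X$. Hence there is an ergodic sequence with finitely many nonzero autocovariances for which $n^{1/2-d}|I_n|$ does not tend to $0$ in probability. Thus no rule that is valid on $\mathcal P(g)$ can improve on the long memory rate for all short memory sequences.

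\bigskip

\textbf{Example 4. The role of the weight.} Let $\F$ consist of $f=1$ and the densities $g_j=1+j1_{\{|\lambda|\le2^{-j}\}}$, $j\ge1$. Then $g_j\to1$ in every $L_p$ with $p<\infty$, while the asymptotic variances $g_j(0)$ tend to infinity. Nevertheless there are intervals of level $1-\alpha$ and length $n^{-1/2}$ on all of $\F$. Indeed, the model is tame and each $g_j$ is isolated in $L_1$. At $f=1$, condition (c) holds with the integrable weight $\psi(\lambda)=|\lambda|^{-1}\log^{-3/2}(4/|\lambda|)$, because $\int\psi|g_j-1|$ is of order $\sqrt j$. So the weight in (\ref{crit}) cannot be replaced by a constant.

\section{Conclusion and remarks}

For tame or local models of admissible densities, Theorem \ref{main} reduces the existence of intervals of a given length to a condition on the spectral densities alone. In these models the level plays no role: if one positive level is attainable, so is every level below $1$. In scale invariant local models, random smoothing reaches every attainable length that tends to zero. The interval $\bar Y_n\pm w_n$ reaches the same lengths with coverage tending to $1$, whereas (\ref{LP}) has exactly the nominal asymptotic coverage.

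Our negative results produce, for each procedure, one fixed ergodic sequence on which it fails along a subsequence of sample sizes. They do not say how sparse this subsequence is, and they do not apply to classes restricted by strong mixing. We do not know whether (c) is sufficient for models that are neither tame nor local.

\begin{thebibliography}{99}
\bibitem{} Atchad\'e, Y.F. (2016). Markov chain Monte Carlo confidence intervals. \emph{Bernoulli} 22. arXiv:1209.0703.

\bibitem{} Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

\bibitem{} Bai, S., Taqqu, M.S. and Zhang, T. (2016). A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.} 126. arXiv:1512.00820.

\bibitem{} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation.} Cambridge University Press.

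\bibitem{} Conway, J.B. (1990). \emph{A Course in Functional Analysis}, 2nd ed. Springer.

\bibitem{} Davydov, Y. and Tempelman, A. (2022). Randomized limit theorems for stationary ergodic random processes and fields. arXiv:2201.08981.

\bibitem{} Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22.

\bibitem{} Kojevnikov, D. and Song, K. (2021). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

\bibitem{} Longla, M. and Peligrad, M. (2018). New robust confidence intervals for the mean under dependence. arXiv:1801.00175.

\bibitem{} M\"uller, U.K. (2007). A theory of robust long-run variance estimation. \emph{J. Econometrics} 141.

\bibitem{} Parthasarathy, K.R. (1961). On the category of ergodic measures. \emph{Illinois J. Math.} 5.

\bibitem{} Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

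\bibitem{} P\"otscher, B.M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70.

\bibitem{} Preinerstorfer, D. and P\"otscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32. arXiv:1304.1383.

\bibitem{} Rosenthal, J.S. (2017). Simple confidence intervals for MCMC without CLTs. \emph{Electron. J. Stat.} 11. arXiv:1812.00126.

\bibitem{} Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72. arXiv:1005.2137.

\bibitem{} Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge University Press.
\end{thebibliography}

\end{document}
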